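# Nearly Tight Bounds for the Distinct Elements Problem When Elements Are Read Bit by Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of approximating the number of distinct rows of an $n\times w$ binary matrix with additive error $\epsilon n$, when each query reveals a single entry. Raskhodnikova, Ron, Shpilka, and Smith [*SIAM J. Comput.*, 39 (2009), pp. 813–842] proved that $n^{1-o(1)}$ queries are needed even if a query reveals a whole row. For small constant $\epsilon$, the complexity of that version is now known to be $\Theta(n/\log n)$. We determine how much their lower bound can be raised by charging for the length of the elements. For every constant $\epsilon<1/2$, and $w$ at least a large constant times $\sqrt n$, we prove that $\Omega(wn^{1/6})$ entries must be read. We also give an algorithm that reads $(n+wn^{1/6})\cdot\mathrm{poly}(\log n,1/\epsilon)$ entries. The complexity for square matrices and constant $\epsilon$ is therefore $n^{7/6}$, up to polylogarithmic factors. For constant $\epsilon,\gamma>0$ and $w\le n^{5/6-\gamma}$, we show that $O(n/\log n)$ entries suffice, so the length costs only a constant factor. The lower bound hides two populations with proportional moments among sparse random rows. The algorithms rest on a new extremal fact: among $n$ binary vectors, most lie at Euclidean distance $\tilde\Omega(n^{-1/12})$ from the centroid of every subset of the others.

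**Key words.** distinct elements problem, bit probes, lower bounds, proportional moments, witness sets

**AMS subject classifications.** 68Q17, 68Q25, 68W20

## 1. Introduction

This paper is about the following problem, which we call DISTINCT-ROWS:

> *Given access to the individual entries of a matrix $M\in\{0,1\}^{n\times w}$, approximate the number of distinct rows of $M$.*

If an entire row can be read at unit cost, this is the DISTINCT-ELEMENTS problem. Its multiplicative version was settled by Charikar et al. [CCMN00] and Bar-Yossef, Kumar, and Sivakumar [BKS01]. Raskhodnikova, Ron, Shpilka, and Smith [RRSS09] showed that even additive error $n/23$ requires $n^{1-o(1)}$ queries. Following Valiant and Valiant [VV11] and Wu and Yang [WY18], the complexity for additive error $\epsilon n$, with $\epsilon$ a small constant, is known to be $\Theta(n/\log n)$. In the unit-cost model, then, the order of the lower bound cannot be improved further.

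In applications the elements are often long. A query optimizer counts distinct tuples over many attributes. The lower bound of [RRSS09] is illustrated there by a petition, whose verifier has to examine almost linearly many signatures. But a signature is a string, and two signatures can often be told apart after a few characters. We ask how many *characters* the verifier has to read. We call a query to one entry a *probe*.

Existing results leave a wide gap. Reading sampled rows in full gives an upper bound of $O(nw/\log n)$ probes. For $w\ge\log n$, the unit-cost lower bound gives $\Omega(n/\log n)$, and hiding the names of the elements in $\lceil\log n\rceil$ of the columns gives $\Omega(w/\log n)$. For square matrices, these bounds allow any exponent between $1$ and $2$.

### 1.1. A superlinear lower bound, and its limit

We prove that $\Omega(wn^{1/6})$ probes are necessary once $w$ exceeds a large constant times $\sqrt n$. The bound holds for adaptive algorithms. It applies even to distinguishing $0.99n$ distinct rows from $0.01n$ distinct rows.

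Up to polylogarithmic factors, nothing stronger is true: for constant $\epsilon$, every matrix can be handled with $\tilde O(n+wn^{1/6})$ probes. In particular, the exponent for square matrices is $7/6$.

For shorter rows we remove the logarithmic losses. If $w\le n^{5/6-\gamma}$ for a constant $\gamma>0$, then $O(n/\log n)$ probes suffice. This is less than one bit per row, with no assumption on how similar the rows are. Thus $n^{5/6}$ is, up to a factor $n^{o(1)}$, the length at which the unit-cost lower bound stops being tight.

### 1.2. Techniques

**Pairs and decoys.** Our hard matrices have about $\sqrt n$ nonzero columns, hidden among zero columns. Most rows are *pairs*, which have ones in just two of the underlying columns. A small fraction are *decoys*, whose entries in these columns are independently $1$ with probability about $n^{-1/3}$.

The two ones of a pair are shared by about $n^{1/3}$ decoys. A decoy has about $n^{1/6}$ ones, so exposing it by finding another one takes about $w/n^{1/6}$ probes. Counting the copies of a single pair should therefore take about $wn^{1/6}$ probes. An algorithm might instead compare statistics across many pairs. We defeat this by drawing the weights of the pairs from the random variables with proportional moments of [RRSS09].

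**Handling adaptivity.** For DISTINCT-ELEMENTS, symmetry reduces every algorithm to one that samples uniformly. No such reduction is possible here (see the end of section 2). We reduce instead to algorithms that are adaptive but read little of almost every row. We then view the acceptance probability as a polynomial in the weight of one pair, and show that it stays bounded on a complex disk of radius $n^{1/6}$. It is therefore very close to a polynomial of degree $6$, and six matching moments suffice.

**Separation.** To count the copies of a row $x$, our algorithms look for columns that rule out many other rows at once. The rate of progress is essentially the squared distance from $x$ to the centroid of the remaining rows. An encoding argument shows that for most $x$ this is always $\tilde\Omega(n^{-1/6})$. The exponent comes from the fact that $(r-2)(r-3)\ge0$ for every integer $r$.

### 1.3. Related research

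The closest model is the huge object model of Goldreich and Ron [GR23], where samples are long strings that must be probed. Support size testing is studied there and by Adar, Fischer, and Levi [AFL24]. In that model, distance is the earth mover's distance over relative Hamming distance, so nearly equal strings may be treated as equal, and the upper bounds do not depend on the length. We count distinct strings exactly as in [RRSS09], where any difference matters. Detecting identical rows or columns with linear-algebraic queries is considered in [SWYZ19, RWZ20].

In the unit-cost model, see also [WY19, PW19] for the dependence on the error, [Wan26] for optimal support size testing, and [KMSS26] for proportional moments on a smaller support. We know of no earlier treatment of DISTINCT-ROWS.

The closest combinatorial result is due to Kushilevitz, Linial, Rabinovich, and Saks [KLRS96]. They show that in a family of $n$ binary vectors, the average vector is identified by $O(\sqrt n)$ of its coordinates. Their tight example, the points and lines of a projective plane, places sparse vectors under denser ones, as our construction does. They count the identifying coordinates, whereas we must pay for finding them.

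Several ingredients of our proofs are standard: halving by a majority vector [Lit88], Lindeberg's replacement method, and potentials that multiply over independent inputs, as in direct product theorems for decision trees [Dru12]. Complex analysis is applied to DISTINCT-ELEMENTS, in a different way, in [PW19]. The estimator in Appendix A is a variant of the smoothed estimators of Orlitsky, Suresh, and Wu [OSW16].

## 2. Main results

Let $M_1,\dots,M_n$ be the rows of $M$. A *color* is a string that occurs as a row. The number of *copies* of a color $x$ is $m(x)=|\{i:M_i=x\}|$. The number of colors is
$$C(M)=\sum_{i=1}^n\frac1{m(M_i)}.$$
Algorithms are randomized and adaptive, and must succeed with probability at least $2/3$ on every input. Probes are counted in the worst case, and $\log$ is to base $2$.

**Theorem 2.1.** *For every $\eta\in(0,\frac12)$ there is $c>0$ such that the following holds for all $n\ge1/c$ and $w\ge\sqrt n/c$. Every algorithm that distinguishes $C(M)\ge(1-\eta)n$ from $C(M)\le\eta n$ makes at least $c\,wn^{1/6}$ probes.*

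Taking $\eta<\frac12-\epsilon$ gives the same bound for additive error $\epsilon n$, for every constant $\epsilon<\frac12$.

**Theorem 2.2.** *For all $n\ge2$, $w\ge1$, and $\epsilon\in(0,\frac12)$, one can approximate $C(M)$ with additive error $\epsilon n$ using $(n+wn^{1/6})\cdot\mathrm{poly}(\log n,1/\epsilon)$ probes.*

**Theorem 2.3.** *For all constants $\epsilon,\gamma>0$, if $w\le n^{5/6-\gamma}$, then one can approximate $C(M)$ with additive error $\epsilon n$ using $O(n/\log n)$ probes.*

For a sufficiently small constant $\epsilon$, DISTINCT-ELEMENTS on $[n]^n$ with additive error $\epsilon n$ requires $\Omega(n/\log n)$ queries. This is proved in [WY18] for sampling, with or without replacement, and extends to arbitrary queries by [BKS01] (see [RRSS09, Lemma 3.1]). This bound dominates $wn^{1/6}$ when $w=O(\sqrt n)$, so we obtain the following.

**Corollary 2.4.** *Let $\epsilon>0$ be a sufficiently small constant and let $w\ge\log n$. The probe complexity of* DISTINCT-ROWS *with additive error $\epsilon n$ is $n+wn^{1/6}$, up to factors polylogarithmic in $n$. If also $w\le n^{5/6-\gamma}$ for a constant $\gamma>0$, it is $\Theta(n/\log n)$.*

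The upper bounds extend to every alphabet. Hashing each symbol to $\lceil 3\log n\rceil$ random bits preserves $C(M)$ with probability at least $1-1/n$, and multiplies $w$ by $O(\log n)$.

Adaptivity is essential. Write an instance of DISTINCT-ELEMENTS in one of $\lfloor w/\lceil\log n\rceil\rfloor$ disjoint blocks of columns, chosen at random, and put zeros elsewhere. A nonadaptive algorithm with $q$ probes touches this block $O(q\log n/w)$ times in expectation. For $\epsilon$ and $w$ as in the corollary, it therefore needs $q=\Omega(nw/\log^2n)$.

Section 3 constructs the hard instances, section 4 reduces general algorithms to restricted ones, and section 5 shows that restricted algorithms fail. Section 6 combines these to prove Theorem 2.1. Section 7 proves the separation lemma, from which sections 8 and 9 derive Theorems 2.2 and 2.3.

## 3. The hard instances

In sections 3–6 we fix $\eta$, set $\delta=\eta/200$, and take $n$ sufficiently large. Implicit constants may depend on $\eta$. As in [RRSS09], a hat marks the instance with many colors and a tilde marks the instance with few.

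**Theorem 3.1** (see [RRSS09, Theorem 4.5]). *For all integers $k,B>1$, there are random variables $\hat X,\tilde X$ with values in $\{1,\dots,(B+3)^{k-1}\}$ such that $\mathsf E[\hat X]<1+1/B$, and the ratio $\mathsf E[\tilde X^\ell]/\mathsf E[\hat X^\ell]$ is the same for $\ell=1,\dots,k-1$ and is at least $B$.*

**Corollary 3.2.** *There are a constant $A$ and random variables $\hat Z,\tilde Z\in[0,A]$, with mean $1$ and the same first six moments, such that*
$$\mathsf E[\hat Z\cdot\mathbf 1\{\hat Z\le1\}]\ge1-\delta\qquad\text{and}\qquad\Pr[\tilde Z\ne0]\le\delta^2 .$$

*Proof.* Take $k=7$ and $B=\lceil2/\delta^2\rceil$. Let $\hat Z=\hat X/\mathsf E[\hat X]$. Let $\tilde Z$ be $\tilde X/\mathsf E[\hat X]$ with probability $\mathsf E[\hat X]/\mathsf E[\tilde X]\le1/B$, and $0$ otherwise. Proportionality makes the first six moments equal. Since $\Pr[\hat X=1]\ge1-1/B$, the truncated expectation is at least $\frac{1-1/B}{1+1/B}\ge1-\delta$. □

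Let $u$ be the least integer with $N:=\binom u2\ge n/\delta$. Then $u=\Theta(\sqrt n)$ and $N\le2n/\delta$. Set
$$d=\lceil n^{1/3}\rceil,\qquad\lambda=\frac{1-2\delta}{N}\le\frac\delta n .$$
Let $\mathcal E$ be the set of *pairs*, that is, strings in $\{0,1\}^u$ with exactly two ones. Let $\mathcal D$ be the *decoy distribution* on $\{0,1\}^u$, in which the bits are independently $1$ with probability $1/d$. Write $\mathbf 1_y$ for the unit mass at $y$.

**Definition 3.3** (core matrices). *A vector $z\in[0,A]^{\mathcal E}$ is* admissible *if $\lambda\sum_ez_e\le1-\delta$. For such $z$, define the distribution*
$$P_z=\delta\,\mathcal D+\lambda\sum_{e\in\mathcal E}z_e\mathbf 1_e+\Big(1-\delta-\lambda\sum_{e\in\mathcal E}z_e\Big)\mathbf 1_{0^u}.$$
*To generate $\hat G\in\{0,1\}^{n\times u}$, draw the $z_e$ independently from $\hat Z$, replace $z$ by zero if it is not admissible, and draw $n$ independent rows from $P_z$. Generate $\tilde G$ in the same way from $\tilde Z$.*

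By Hoeffding's inequality, $z$ is replaced with probability $\exp(-\Omega(n))$.

**Definition 3.4** (the instances). *Assume $w\ge2u\ln(1/\delta)$, and let $\beta=2u\ln(1/\delta)/w$. Assign labels $a(j)\in[u]$ to the columns $j\in[w]$, using each label at least $\lfloor w/u\rfloor$ times. Make each column* live *independently with probability $\beta$. Given a core matrix $G$, set $M_{ij}=G_{i,a(j)}$ if $j$ is live, and $M_{ij}=0$ otherwise. This turns $\hat G$ and $\tilde G$ into $\hat M$ and $\tilde M$.*

**Claim 3.5.** $\mathsf E[C(\hat M)]\ge(1-7\delta)n$ *and* $\mathsf E[C(\tilde M)]\le4\delta n$.

*Proof.* Each row of $\tilde G$ is zero, a decoy, or a pair with $z_e\neq0$. Hence $\mathsf E[C(\tilde M)]\le1+\delta n+\delta^2N\le4\delta n$.

For admissible $z$, a pair $e$ with $z_e\le1$ occurs in the core with probability at least $1-(1-\lambda z_e)^n\ge(1-\delta)n\lambda z_e$. A given label has no live column with probability at most $\exp(-\beta w/(2u))=\delta$. Different pairs whose labels all have live columns yield different colors. Therefore
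$$\mathsf E[C(\hat M)]\ge(1-2\delta)(1-\delta)\,n\lambda\cdot N(1-\delta-o(1))\ge(1-7\delta)n.\qquad\square$$

## 4. From general algorithms to restricted ones

The *advantage* of an algorithm on two random matrices is the absolute difference of its acceptance probabilities. We assume that algorithms never repeat a probe.

We first remove the zero columns. Call a column of the core *warm* once a probe to it has returned $1$. A probe to a column that is not yet warm is *cold*.

**Lemma 4.1.** *An algorithm $\mathcal A$ that makes $q$ probes to $M$ can be simulated by an algorithm that, for every $G$, makes at most $\beta q$ cold probes to $G$ in expectation.*

*Proof.* The simulator chooses the live columns. It consults $G$ only when $\mathcal A$ probes a live column.

Fix $G$ and the coins of $\mathcal A$, and condition on the answers received so far. An answer $1$ at $(i,j)$ says that $j$ is live. An answer $0$ says that $j$ is not live if $G_{i,a(j)}=1$, and says nothing otherwise. If $a(j)$ is not warm, column $j$ has returned no $1$, so it is live with conditional probability $\beta$ or $0$. Thus each probe of $\mathcal A$ causes a cold probe with probability at most $\beta$. □

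What an algorithm knows about a row of $G$ is described by a subcube $Q\subseteq\{0,1\}^u$. Given $z$ and the transcript, the rows are independent, and a row with subcube $Q$ has distribution $P_z(\cdot\mid Q)$.

Call $Q$ *short* if it fixes at most $2d$ coordinates. If $Q$ is short and fixes at most $t$ coordinates to $1$, then
$$P_z(Q)\ge\delta d^{-t}(1-1/d)^{2d}\ge\frac{\delta}{16d^t}.\tag{1}$$

**Definition 4.2** (restricted algorithm). *An algorithm with input $G$ is* restricted *if it makes at most $2d$ probes to each row. In addition, it may* open *up to $d$ rows, learning them completely. It may open a row only if it has seen at most one $1$ in that row.*

**Lemma 4.3.** *Let $\kappa=1/(100(4+32A))$. Let $\mathcal B$ be a deterministic algorithm that makes at most $\kappa d^2$ cold probes on every input. There is a randomized restricted algorithm whose acceptance probability on rows drawn from $P_z$ is within $1/100$ of that of $\mathcal B$, for every admissible $z$.*

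*Proof.* First, make $\mathcal B$ halt as soon as $d$ columns are warm. Call a row *long* once it has received $2d$ probes. At least $d$ of those probes are cold, so at most $\kappa d$ rows become long.

We bound the probability of this early halt. Consider a probe to coordinate $a$ of a row with subcube $Q$. It returns $1$ with probability at most $1/d+\pi/P_z(Q)$, where $\pi$ is the sum of $\lambda z_e$ over pairs $e\in Q$ with $e_a=1$.

- If $Q$ fixes at least two ones, then $\pi=0$.
- If $Q$ is short and fixes one $1$, then $\pi\le\lambda A$. By (1), $\pi/P_z(Q)=O(d/n)$.
- If $Q$ is short and fixes no $1$, then $\pi\le\lambda Au$. By (1), $\pi/P_z(Q)=O(u/n)$.

In all three cases the probe returns $1$ with probability at most $2/d$. Every other probe goes to a long row in which fewer than two ones have been seen. Such probes return at most two ones per long row. The number of warm columns equals the number of cold probes that return $1$, so its expectation is at most $(2/d)\kappa d^2+2\kappa d=4\kappa d$. The early halt therefore has probability at most $4\kappa$.

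The restricted algorithm simulates the modified $\mathcal B$. When a row becomes long, it opens the row if at most one $1$ has been seen there. Otherwise it never touches the row again, and answers later probes from a string that it draws from $\mathcal D(\cdot\mid Q)$. The answers given to $\mathcal B$ are consistent with some matrix, so at most $\kappa d$ rows become long in the simulation too.

When a string is substituted, $Q$ does not contain $0^u$. It contains at most one pair, and contains one only if it fixes exactly two ones. By (1), the statistical difference between $P_z(\cdot\mid Q)$ and $\mathcal D(\cdot\mid Q)$ is at most
$$\lambda A\cdot\frac{16d^2}\delta\le\frac{16Ad^2}n\le\frac{32A}d .$$
Couple the true row with its substitute at each of these at most $\kappa d$ moments. The two executions then differ with probability at most $32A\kappa$. The total change is at most $(4+32A)\kappa=1/100$. □

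## 5. Indistinguishability by restricted algorithms

**Theorem 5.1.** *Every restricted algorithm has advantage $O(n^{-1/6})$ on $\hat G$ and $\tilde G$.*

It suffices to consider a deterministic algorithm, which we view as a decision tree. Fix a pair $e$ and an admissible $z$ with $z_e=0$. For $\zeta\in\mathbb C$, define the complex measure
$$P^\zeta=P_z+\lambda\zeta\,(\mathbf 1_e-\mathbf 1_{0^u}).$$
Each node of the tree corresponds to a product $Q_1\times\dots\times Q_n$ of subcubes. Let
$$F(\zeta)=\sum_{\text{accepting leaves}}\ \prod_{i=1}^nP^\zeta(Q_i).$$
This is a polynomial in $\zeta$. Whenever setting $z_e=\zeta$ gives an admissible vector, $F(\zeta)$ is the acceptance probability for that vector.

**Lemma 5.2.** *If $|\zeta|\le n^{1/6}$, then $|F(\zeta)|\le8$.*

*Proof.* Let $v=\lambda\zeta$, so that $|v|\le\delta n^{-5/6}$. For a short subcube $Q$, let $V(Q)$ be the maximum of $\sum_{Q'}|P^\zeta(Q')|$ over all partitions of $Q$ into short subcubes $Q'$. For a single point, let $V(\{y\})=|P^\zeta(y)|$. In both cases $V(Q)\ge|P^\zeta(Q)|$. If a probe splits $Q$ into short subcubes $Q',Q''$, then
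$$V(Q')+V(Q'')\le V(Q).\tag{2}$$

Next suppose that a row with subcube $Q$ is opened. By (1) with $t=1$, we have $|v|/P_z(Q)=O(n^{-1/2})=o(1/d)$. Hence
$$\sum_{y\in Q}V(\{y\})\le P_z(Q)+2|v|\le\Big(1+\frac1d\Big)\big(P_z(Q)-|v|\big)\le\Big(1+\frac1d\Big)V(Q).\tag{3}$$

Finally, consider a partition of the whole cube into short subcubes. If $e$ and $0^u$ lie in the same part, then $P^\zeta$ and $P_z$ agree on every part. Otherwise they differ by $v$ on the part containing $e$, by $-v$ on the part containing $0^u$, and nowhere else. By (1), each of these two parts has $P_z$-mass at least $\delta/(16d^2)$. For $p>0$,
$$|p\pm v|=\sqrt{p^2\pm2p\operatorname{Re}v+|v|^2}\le p\pm\operatorname{Re}v+\frac{|v|^2}{2p}.$$
The linear terms of the two parts cancel, so
$$V(\{0,1\}^u)\le1+\frac{16d^2|v|^2}\delta\le1+\frac{32\delta}n\le1+\frac1n.\tag{4}$$

Give a node of the tree the potential $(1+1/d)^r\prod_iV(Q_i)$, where $r$ is the number of openings still allowed. By (2) and (3), the potential of a node is at least the sum of the potentials of its children. The sum over the leaves is at least $|F(\zeta)|$. By (4), the potential of the root is at most $(1+1/d)^d(1+1/n)^n<8$. □

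*Proof of Theorem 5.1.* Change the distributions of the coordinates of $z$ from $\hat Z$ to $\tilde Z$, one at a time. Consider the step for the pair $e$, and condition on the other coordinates. By Hoeffding's inequality, except with probability $\exp(-\Omega(n))$, the vector is admissible for every value $z_e\in[0,A]$. In that case the step changes the acceptance probability by $|\mathsf E[F(\hat Z)]-\mathsf E[F(\tilde Z)]|$.

By Lemma 5.2 and Cauchy's estimate, the coefficient of $\zeta^\ell$ in $F$ has modulus at most $8n^{-\ell/6}$. The terms with $\ell\le6$ cancel by Corollary 3.2. So the change is at most
$$8\sum_{\ell\ge7}(An^{-1/6})^\ell=O(n^{-7/6}).$$
There are $N=O(n)$ steps, which gives the theorem. □

## 6. Proof of main lower bound (Theorem 2.1)

Choose $c$ small enough that $n\ge1/c$ is sufficiently large and $w\ge\sqrt n/c$ implies $w\ge2u\ln(1/\delta)$. Suppose that an algorithm solves the problem with $q\le cwn^{1/6}$ probes.

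By Claim 3.5 and Markov's inequality, applied to $n-C(\hat M)$ and to $C(\tilde M)$,
$$\Pr[C(\hat M)<(1-\eta)n]+\Pr[C(\tilde M)>\eta n]\le\frac{11\delta}\eta=\frac{11}{200}.$$
The algorithm therefore has advantage greater than $1/4$ on $\hat M$ and $\tilde M$.

Its simulation from Lemma 4.1 makes at most $\beta q\le2c\ln(1/\delta)\,un^{1/6}$ cold probes in expectation. Since $un^{1/6}=O(d^2)$, this is at most $\kappa d^2/100$ when $c$ is small enough. Halt the simulation if it is about to exceed $\kappa d^2$ cold probes. This changes each acceptance probability by at most $1/100$.

Now fix the coins so as to preserve the advantage, and apply Lemma 4.3. We obtain a restricted algorithm with advantage at least $\frac14-\frac4{100}$ on $\hat G$ and $\tilde G$. This contradicts Theorem 5.1. □

## 7. A separation lemma for binary vectors

From now on $M$ is an arbitrary matrix with $n\ge2$ rows, and $\eta\in(0,1)$ is a parameter that may depend on $n$. Set
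$$h=\lceil\log n\rceil,\qquad L=10^4h^6/\eta^2,\qquad W(s)=w+n^{5/6}+\sqrt{ns}.$$

**Definition 7.1** (heavy columns and exceptional colors). *Let $x$ be a color, and let $S\subseteq[n]$ be a set of $s\ge1$ positions, none of which holds a copy of $x$. Let $p_j$ be the fraction of $i\in S$ with $M_{ij}\ne x_j$. Column $j$ is* heavy *if $p_j\ge s/(LW(s))$, and* light *otherwise. The color $x$ is* exceptional *if, for some such $S$,*
$$\sum_{j\text{ heavy}}p_j^2<\frac1{Ln^{1/6}}.\tag{5}$$

The sum of $p_j^2$ over all columns is the squared Euclidean distance from $x$ to the centroid of the rows in $S$. The next lemma thus implies the geometric statement in the abstract. We restrict the sum to heavy columns because only those are cheap enough for our algorithm to use.

**Lemma 7.2** (separation). *At most $\eta n$ colors are exceptional.*

*Proof.* **Overview.** We arrange the colors in a tree. We show that an exceptional color has a short description relative to most rows in its set $S$. Each row supports only a few short descriptions, which limits the number of exceptional colors.

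**Construction.** The root is the set of all colors. A node $T$ with $|T|\ge2$ is split as follows. Let $c$ be the coordinatewise majority of $T$, with ties broken arbitrarily. Choose a column $j_1$ in which the largest number of members of $T$ differ from $c$. These members form the first child. Remove them and repeat with the same $c$, obtaining distinct columns $j_2,j_3,\dots$ and further children, until no member other than $c$ remains. If $c\in T$, then $\{c\}$ is the last child.

The sizes of the children are nonincreasing and at most $|T|/2$. So the $k$th child has size at most $|T|/k$, and the depth is at most $h$. If the path to a color $x$ takes child number $k_\ell$ at level $\ell$, then
$$\prod_\ell k_\ell\le n.\tag{6}$$

Say that a string $y$ *matches* the child defined by column $j_k$ if $y_{j_k}\ne c_{j_k}$. Every string matches the child $\{c\}$. At each level, $x$ matches its own child and no earlier child. Let $J_\ell$ be the set of columns of the $k_\ell-1$ earlier children at level $\ell$, and let
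$$R_\ell=R_\ell(x,y)=1+|\{j\in J_\ell:y_j\ne x_j\}|.$$
For levels beyond the end of the path, let $J_\ell=\emptyset$ and $R_\ell=1$.

Suppose $y$ agrees with $x$ on the at most $h$ columns that define the children on the path. Then the path takes, at level $\ell$, the $R_\ell$th child matched by $y$. For such $y$, the color $x$ is determined by $y$ and $(R_1,\dots,R_h)\in[n]^h$.

**Analysis.** Fix an exceptional $x$ and a set $S$ of size $s$ that satisfies (5). Let $K=L/(16h)^2\ge36h^4/\eta^2$, and let $y=M_i$ for a uniform $i\in S$.

Every $p_j$ is at most $1/(16h)$. For heavy columns this follows from (5), and for light columns from $W(s)\ge s$. So $y$ disagrees with $x$ on a column of the path with probability at most $1/16$.

Let $b_\ell=\sum_{j\in J_\ell}p_j=\mathsf E[R_\ell-1]$. By Markov's inequality, the probability that $R_\ell-1>4hb_\ell$ for some $\ell$ is at most $1/4$. Call $i\in S$ *typical for $x$* if neither of these events occurs. At least half of $S$ is typical. Fix a typical $i$.

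The heavy columns contribute at most $\sqrt{k_\ell/(Ln^{1/6})}$ to $b_\ell$, by (5) and the Cauchy–Schwarz inequality. They also contribute at most $s/(Ln^{1/6})$, because $p_j\le sp_j^2$ for every $j$. The light columns contribute at most $\min(k_\ell,w)\,s/(LW(s))$.

Call level $\ell$ *active* if $R_\ell\ge2$. At an active level $R_\ell\le8hb_\ell$, so $R_\ell$ is at most $16h$ times the larger of the heavy and light contributions. We can therefore assign each active level one of two types:
$$\text{(H)}\quad R_\ell^2\le\frac{k_\ell}{Kn^{1/6}}\ \text{ and }\ R_\ell\le\frac s{Kn^{1/6}};\qquad\qquad\text{(L)}\quad R_\ell\le\frac{\min(k_\ell,w)\,s}{K\,W(s)}.$$
Let $r$ be the number of active levels, and let $\Pi=\prod_\ell R_\ell$. We claim that
$$\Pi\le s\,K^{-(r+1)/2}.\tag{7}$$

*Case 1: $r=0$.* We must show that $s\ge\sqrt K$. Otherwise $s^2\le LW(s)$, so every column with $p_j>0$ is heavy. Every row in $S$ differs from $x$, so $\sum_jp_j^2\ge\frac1s\sum_jp_j\ge\frac1s$. This contradicts (5).

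*Case 2: $r\ge1$ and all active levels have type* (H). Using (6), we get the two bounds
$$\Pi\le\Big(\frac n{(Kn^{1/6})^r}\Big)^{1/2}\qquad\text{and}\qquad\Pi\le\Big(\frac s{Kn^{1/6}}\Big)^r.$$
Their geometric mean with weights $1-1/r$ and $1/r$ gives
$$\Pi\le sK^{-(r+1)/2}\,n^{\frac{r-1}{2r}-\frac{r+1}{12}}=sK^{-(r+1)/2}\,n^{-\frac{(r-2)(r-3)}{12r}}.$$
Since $r$ is an integer, (7) follows.

*Case 3: some active level has type* (L). If $r=1$, then $\Pi\le s/K$ because $W(s)\ge w$. Suppose $r\ge2$. Every active level satisfies $R_\ell\le k_\ell/K$, and two of them together satisfy a bound that is better by a factor $s/n$:

- If two levels have type (L), each satisfies $R_\ell\le(k_\ell/K)\sqrt{s/n}$.
- Otherwise, the level of type (L) satisfies $R_\ell\le(k_\ell/K)\,sn^{-5/6}$, and a level of type (H) satisfies $R_\ell\le(k_\ell/K)\,n^{-1/6}$.

By (6), $\Pi\le sK^{-r}$. This completes the proof of (7).

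**Counting.** Define $\phi(1)=1$ and $\phi(R)=1/(R\sqrt K)$ for $R\ge2$. Then (7) says that
$$\frac1s\le\frac1{\sqrt K}\prod_{\ell=1}^h\phi(R_\ell).$$
Sum this inequality over all exceptional $x$ and all $i$ typical for $x$. Each $x$ contributes at least $1/2$ on the left. For a fixed $i$, different colors give different sequences $(R_1,\dots,R_h)$. Hence the number of exceptional colors is at most
$$\frac{2n}{\sqrt K}\Big(\sum_{R=1}^n\phi(R)\Big)^h\le\frac{2n}{\sqrt K}\Big(1+\frac{\ln n}{\sqrt K}\Big)^h\le\frac{6n}{\sqrt K}\le\eta n.\qquad\square$$

## 8. Proof of the general upper bound (Theorem 2.2)

The following procedure finds the copies of a known string $x$ within a set $S_0\subseteq[n]$. Its parameters are $\eta$ and an integer $\mu\ge1$. Let
$$T=\big\lceil8\mu wLn^{1/6}\ln(n/\eta)\big\rceil,\qquad\Lambda(t)=\big\lceil16\mu^2\ln(2n)\,LW(t)/t\big\rceil .$$

**Procedure FILTER$(x,S_0)$.** Start with $S=S_0$. Perform $T$ rounds, stopping whenever $S$ becomes empty, and return $S$. A round has two steps.

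1. Choose $j\in[w]$ and $i\in S$ uniformly, and probe $M_{ij}$. If $M_{ij}=x_j$, end the round.
2. Otherwise delete $i$ and *sweep* column $j$: repeatedly probe $M_{i'j}$ for a uniform $i'\in S$, and delete $i'$ if $M_{i'j}\ne x_j$. End the round after $\Lambda(|S|)$ consecutive probes with no deletion.

**Lemma 8.1.** FILTER *never deletes a copy of $x$, and it makes at most*
$$\mathrm{poly}(\mu,1/\eta,\log n)\cdot\big(wn^{1/6}+n^{5/6}+\sqrt{n|S_0|}\big)$$
*probes. If $x$ is a nonexceptional color with $m(x)\le\mu$, then with probability at least $1-\eta$ it returns exactly the copies of $x$ in $S_0$.*

*Proof.* The first statement is clear. After a deletion that leaves $t$ positions, a sweep makes at most $\Lambda(t)$ probes before it deletes again or ends. The total number of probes is thus at most $T+\sum_{t=1}^{|S_0|}\Lambda(t)$, which is within the stated bound.

Suppose a round starts with $s\ge1$ positions in $S$ that are not copies of $x$, and define $p_j$ with respect to these positions. Since $|S|\le s+\mu\le2\mu s$, column $j$ is swept with probability $p_js/(w|S|)\ge p_j/(2\mu w)$.

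Consider a sweep of a heavy column $j$. As long as fewer than $p_js/2$ positions have been deleted in the round, the current size $t=|S|$ satisfies $s/2\le t\le2\mu s$. In particular, $W(t)\ge W(s)/2$. Each probe then causes a deletion with probability at least
$$\frac{p_js}{2t}\ge\frac{s^2}{2tLW(s)}\ge\frac{\ln(2n)}{\Lambda(t)}.$$
So the sweep ends at any given such $t$ with probability at most $1/(2n)$. With probability at least $1/2$, the round therefore deletes at least $p_js/2$ positions.

Since $x$ is not exceptional, the expected number of deletions in a round is at least
$$\sum_{j\text{ heavy}}\frac{p_j}{2\mu w}\cdot\frac{p_js}4\ge\frac s{8\mu wLn^{1/6}}.$$
After $T$ rounds, the expected number of remaining positions that are not copies is at most $n\exp(-\ln(n/\eta))=\eta$. □

*Proof of Theorem 2.2.* Set $\eta=\epsilon/8$ and $\mu=\lceil8/\epsilon\rceil$. Read a uniformly random row $x$ in full, and let $Y=1/|\mathrm{FILTER}(x,[n])|$.

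We always have $0<Y\le1/m(x)$, and $\mathsf E[1/m(x)]=C(M)/n$. Exceptional colors contribute at most $\eta$ to this expectation, by Lemma 7.2. Colors with more than $\mu$ copies contribute at most $1/\mu$. For every other color, $Y=1/m(x)$ with probability at least $1-\eta$. Hence $|\mathsf E[Y]-C(M)/n|\le3\epsilon/8$.

Output $n$ times the average of $O(1/\epsilon^2)$ independent copies of $Y$. Hoeffding's inequality gives the accuracy, and Lemma 8.1 gives the cost. □

## 9. An optimal bound for shorter rows (Theorem 2.3)

We now cannot afford to look at every row, so we count copies only inside a sample of $O(n/\log n)$ positions. The resulting estimate of $1/m(x)$ is noisy and must be averaged over many targets $x$. We choose all the targets from one class of a partition, so that a single cheap pass over the sample serves all of them.

Throughout this section $w\le n^{5/6-\gamma}$, $n$ is large, and $\tau=n^{-1/20}$. For $Q\subseteq\{0,1\}^w$, let $\mathrm{wt}(Q)$ be the fraction of rows that lie in $Q$.

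**Lemma 9.1** (partition). *With $O(n^{0.99})$ probes and success probability $1-o(1)$, one can construct at most $n^{0.9}$ disjoint* classes *that cover all but at most $n^{0.9}$ strings of $\{0,1\}^w$, and an* envelope *$\mathcal C^+\supseteq\mathcal C$ for each class $\mathcal C$, such that the following hold.*

1. *$\mathrm{wt}(\mathcal C^+)\le5\tau$.*
2. *Membership of a uniformly random row in $\mathcal C^+$ can be decided with at most $18$ probes in expectation.*
3. *If $\mathrm{wt}(\mathcal C)>0$, a uniform position with $M_i\in\mathcal C$ can be generated with $q_{\mathcal C}$ probes in expectation, where $\sum_{\mathcal C}\mathrm{wt}(\mathcal C)\,q_{\mathcal C}=O(n^{0.9})$.*

*Proof.* We build an approximate, weighted version of the tree in section 7. For any subcube $Q$, reading $O(\tau^{-2}\log n)$ fresh random rows estimates all the weights $\mathrm{wt}(Q\cap\{y_j=b\})$ to within $\tau$, except with probability $1/n$. Assume for now that all estimates have this accuracy.

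The nodes are subcubes, and the root is $\{0,1\}^w$. At a node $Q$, define a *center* $c$ by choosing, in each column, the value with the larger estimated weight in $Q$. Let $D_j=\{y:y_j\ne c_j\}$ and $Q^{(1)}=Q$. For $k=1,2,\dots$, choose $j_k$ to maximize the estimate of $\mathrm{wt}(Q^{(k)}\cap D_{j})$.

- If the estimate is at least $4\tau$, create the child $Q_k=Q^{(k)}\cap D_{j_k}$ and set $Q^{(k+1)}=Q^{(k)}\setminus D_{j_k}$.
- Otherwise stop, and call $Q^*=Q^{(k)}$ the *residue* of $Q$.

Then recurse on the children. Every node has weight at least $3\tau$. For every column $j$ and every child $Q_k$, the accuracy of the estimates gives
$$\mathrm{wt}(Q\cap D_j)\le\tfrac56\mathrm{wt}(Q),\qquad\mathrm{wt}(Q^{(k)}\cap D_j)\le2\,\mathrm{wt}(Q_k),\qquad\mathrm{wt}(Q^*\cap D_j)\le5\tau.\tag{8}$$
By the first inequality the depth is $O(\log n)$. Nodes of equal depth are disjoint, so there are $O(\tau^{-1}\log n)$ nodes and estimation rounds. We abort if this bound is exceeded. The cost is $O(w\tau^{-3}\log^2n)=O(n^{0.99})$, and all estimates are accurate with probability $1-o(1)$.

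The residues partition $\{0,1\}^w$. For each node $Q$ and column $j$, form the class of strings in $Q^*$ whose first disagreement with $c$ is at $j$. Its envelope is $Q^*\cap D_j$. There are $O(w\tau^{-1}\log n)\le n^{0.9}$ classes, and only centers can be left uncovered. Item 1 follows from (8).

For item 2, walk from the root to the node of the class. At each node $Q$ on the way, we must test whether a row known to lie in $Q$ lies in $Q^{(k)}\cap D_j$, for a specified $k$ and $j$. Probe column $j$ first, then $j_1,\dots,j_{k-1}$ in order, and reject at the first violation. Column $j_l$ is probed only for rows in $Q^{(l)}\cap D_j$. By (8), the expected cost at $Q$ is at most $\mathrm{wt}(Q)+2\sum_l\mathrm{wt}(Q_l)\le3\,\mathrm{wt}(Q)$. The sum along the path is at most $3\sum_{l\ge0}(5/6)^l=18$.

For item 3, use rejection sampling. A trial for the class of $(Q,j)$ tests a random row for membership in the envelope. If the row passes, the trial scans columns $j-1,j-2,\dots,1$ and rejects at the first disagreement with $c$. By Wald's identity, $\mathrm{wt}(\mathcal C)\,q_{\mathcal C}$ is the expected cost of one trial. A fixed row lies in one residue, and its scans for different values of $j$ cover disjoint sets of columns. The sum over all classes is therefore at most $18n^{0.9}+w$. □

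The next lemma is proved in Appendix A. Here $\mathrm{Po}(\cdot)$ denotes a Poisson random variable.

**Lemma 9.2.** *For every $\epsilon>0$ there is $B$ such that, for every $p>0$, there is a function $g$ on the nonnegative integers with $|g|\le B\exp(B^2/(2p))$ and*
$$\big|\mathsf E[g(\mathrm{Po}(pm))]-1/m\big|\le\epsilon/4\qquad\text{for all }m\ge1 .$$

*Proof of Theorem 2.3.* Let $\sigma\in(0,1/100)$ be a constant that is sufficiently small in terms of $\gamma$. Set
$$p=\frac{B^2}{2\sigma\ln n},\qquad t=\lceil n^{3\sigma}\rceil,\qquad\eta=n^{-4\sigma},\qquad\mu=\lceil\ln^3n\rceil .$$
Then $|g|\le H:=Bn^\sigma$. Apply Lemma 9.1 and condition on its success. One *run* of the algorithm proceeds as follows.

1. Read a uniformly random row. If it lies in no class, return $0$. Otherwise let $\mathcal C$ be its class.
2. Generate $t$ independent uniform positions with rows in $\mathcal C$. Read these rows $x_1,\dots,x_t$, the *targets*.
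3. Draw two independent samples, each containing every position $\mathrm{Po}(p)$ times, independently. Let $S_0$ be the set of sampled positions whose rows lie in $\mathcal C^+$.
4. For each $l$, let $N_l$ and $N_l'$ count the elements of the first and second samples that lie in $\mathrm{FILTER}(x_l,S_0)$. Return
$$Y=\frac1t\sum_{l=1}^tg(N_l)\cdot\mathbf 1\{N'_l=0\}.$$

**Cost.** Steps 1 and 2 make $O(tn^{0.9})$ probes in expectation, and step 3 makes at most $36pn$ in expectation. Since $|S_0|\le5\tau n$, Lemma 8.1 bounds the cost of step 4 by
$$n^{O(\sigma)}\big(n^{1-\gamma}+n^{5/6}+n^{39/40}\big),$$
where the constant in $O(\sigma)$ is absolute. For small $\sigma$, the expected cost of a run is $O(n/\log n)$.

**Accuracy.** Each target is drawn from any given position with probability at most $1/n$. So it is exceptional and has at most $\mu$ copies with probability at most $\eta\mu$. On a nonexceptional target with at most $\mu$ copies, FILTER errs with probability at most $\eta$. A target with more than $\mu$ copies occurs in the second sample, except with probability $\exp(-p\mu)=n^{-\omega(1)}$. Its term is then zero whether or not FILTER errs, because all copies lie in $\mathcal C^+$ and none is deleted.

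By a union bound over the targets, with probability $1-o(1)$ the output equals the value $Y^*$ computed from the true numbers of sampled copies.

Given the targets, the term of $Y^*$ for a color with $m$ copies has mean $f(m)=\exp(-pm)\,\mathsf E[g(\mathrm{Po}(pm))]$, and $|f(m)-1/m|\le\epsilon/4+p$. Its second moment is at most $H^2\exp(-pm)$. Terms for different colors are independent. If $\mathcal C$ contains $n_{\mathcal C}$ rows, then
$$\mathsf E\Big[\Big(Y^*-\frac1t\sum_lf(m(x_l))\Big)^2\ \Big|\ \mathcal C\Big]\le\frac{H^2}t+H^2\sum_{\text{colors }x\in\mathcal C}\frac{m(x)^2}{n_{\mathcal C}^2}\exp(-pm(x))\le\frac{H^2}t+\frac{H^2}{p\,n_{\mathcal C}}.$$
The class $\mathcal C$ is chosen with probability $n_{\mathcal C}/n$. The average of this bound is thus at most $H^2/t+H^2n^{0.9}/(pn)=o(1)$.

Let $U=\frac1t\sum_l1/m(x_l)$, with $U=0$ if the run ends in step 1. We have shown that $|Y-U|\le\epsilon/2$ with probability $1-o(1)$. Moreover, $U\in[0,1]$, and $n\,\mathsf E[U]$ is the number of colors covered by the classes, which is $C(M)-o(n)$.

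Consequently, the average of $O(1/\epsilon^2)$ independent runs is within $\epsilon$ of $C(M)/n$ with probability at least $0.9$. To obtain a worst-case bound, abort if the runs exceed $100$ times our bound on their expected cost. The overall success probability remains above $2/3$. □

## Appendix A. Estimating the reciprocal of a multiplicity

*Proof of Lemma 9.2.* Let $\mathcal L_k$ be the $k$th Laguerre polynomial and $J_0$ the Bessel function of order zero. For $t,z\ge0$, we use the classical facts (see [Sze75, (7.21.3) and (5.1.16)])
$$|\mathcal L_k(t)|\le e^{t/2},\qquad\sum_{k\ge0}e^{-z}\frac{z^k}{k!}\mathcal L_k(t)=J_0(2\sqrt{tz}).$$
Also, $|J_0|\le1$ on the real line, and termwise integration of its power series gives $\int_0^\infty e^{-b}J_0(2\sqrt{bt})\,db=e^{-t}$.

Choose $B>0$ with $(B+1)e^{-B}\le\epsilon/4$, and define
$$g(k)=\int_0^B\!\!\int_0^Be^{-b}\,\mathcal L_k(ab/p)\,db\,da .$$
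Then $|g(k)|\le B\exp(B^2/(2p))$, and
$$\mathsf E[g(\mathrm{Po}(pm))]=\int_0^B\!\!\int_0^Be^{-b}J_0(2\sqrt{abm})\,db\,da .$$
Extending the inner integral to infinity changes this by at most $Be^{-B}$. The result is $\int_0^Be^{-am}\,da$, which is within $e^{-B}$ of $1/m$. □

## References

[AFL24] T. Adar, E. Fischer, and A. Levi, *Support testing in the huge object model*, arXiv:2308.15988, 2024.

[BKS01] Z. Bar-Yossef, R. Kumar, and D. Sivakumar, *Sampling algorithms: Lower bounds and applications*, in Proceedings of STOC, 2001, pp. 266–275.

[CCMN00] M. Charikar, S. Chaudhuri, R. Motwani, and V. R. Narasayya, *Towards estimation error guarantees for distinct values*, in Proceedings of PODS, 2000, pp. 268–279.

[Dru12] A. Drucker, *Improved direct product theorems for randomized query complexity*, Comput. Complexity, 21 (2012), pp. 197–244.

[GR23] O. Goldreich and D. Ron, *Testing distributions of huge objects*, TheoretiCS, 2 (2023); arXiv:2212.12802.

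[KLRS96] E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks, *Witness sets for families of binary vectors*, J. Combin. Theory Ser. A, 73 (1996), pp. 376–380.

[KMSS26] C. Kayal, F. Magniez, S. Sen, and D. Szabó, *Quantum query lower bounds from classical moment matching*, arXiv:2611.05117, 2026.

[Lit88] N. Littlestone, *Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm*, Machine Learning, 2 (1988), pp. 285–318.

[OSW16] A. Orlitsky, A. T. Suresh, and Y. Wu, *Optimal prediction of the number of unseen species*, Proc. Natl. Acad. Sci. USA, 113 (2016), pp. 13283–13288.

[PW19] Y. Polyanskiy and Y. Wu, *Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens*, arXiv:1902.05616, 2019.

[RRSS09] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, *Strong lower bounds for approximating distribution support size and the distinct elements problem*, SIAM J. Comput., 39 (2009), pp. 813–842.

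[RWZ20] C. Rashtchian, D. P. Woodruff, and H. Zhu, *Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems*, arXiv:2006.14015, 2020.

[SWYZ19] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang, *Querying a matrix through matrix-vector products*, arXiv:1906.05736, 2019.

[Sze75] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, Providence, RI, 1975.

[VV11] G. Valiant and P. Valiant, *Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs*, in Proceedings of STOC, 2011, pp. 685–694.

[Wan26] Q. Wang, *Optimal support size testing*, arXiv:2610.18723, 2026.

[WY18] Y. Wu and P. Yang, *Sample complexity of the distinct elements problem*, Math. Stat. Learn., 1 (2018), pp. 37–72.

[WY19] Y. Wu and P. Yang, *Chebyshev polynomials, moment matching, and optimal estimation of the unseen*, Ann. Statist., 47 (2019), pp. 857–883.
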